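# MAJORIZING MEASURES AND THE CENTRAL LIMIT THEOREM FOR CANONICAL U-PROCESSES

Claude

*Autonomous unpublished manuscript*

The functional $\gamma_{2m}$ of a Gaussian chaos process of order $m$, computed in its $L_2$ distance, is shown to be at most a constant $C(m)$ times its expected oscillation. This extends the lower bound in the majorizing measure theorem to all orders. On every metric space the bound is attained, up to constants, by a chaos process whose distance dominates the given one. It follows that a class of canonical kernels satisfying the CLT has $L_2$ entropy $o(\varepsilon^{-2m})$, and the metric spaces that can be mapped without contraction into such a class are identified. A uniformly bounded class of canonical kernels satisfies the CLT if and only if its limit process is sample continuous and its oscillations at distances of order $n^{-1/(2m(m+1))}$ vanish in probability. No entropy condition is assumed, and the order of this distance is optimal. For $m\ge3$, even for uniformly bounded classes, the CLT neither implies convergence of first moments nor follows from its Rademacher randomized form.

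*AMS subject classifications.* Primary 60F17, 60G15; secondary 60B12, 62E20.

*Key words and phrases.* U-process, Gaussian chaos, majorizing measure, Sudakov minoration, uniform central limit theorem.

## 1. Introduction.

Consider independent random variables $X_1,X_2,\dots$ with a common law $P$ on a measurable space $(S,\mathscr S)$. By a *canonical kernel* of order $m$ we mean a symmetric function $f\in L_2(P^m)$ whose $P$-integral in one variable vanishes almost everywhere. A class $\mathscr F$ of such kernels indexes the U-process

$$Z_n(f)=n^{-m/2}\sum_{(i_1,\dots,i_m)\in I_m^n}f(X_{i_1},\dots,X_{i_m}),\qquad f\in\mathscr F,\tag{1.1}$$

where $I_m^n$ is the set of $m$-tuples of distinct integers between $1$ and $n$. Through Hoeffding's decomposition, every U-process is built from processes of this form. The finite dimensional laws of $Z_n$ converge to those of the multiple Wiener integrals $K(f)$ [Rubin and Vitale (1980), Dynkin and Mandelbaum (1983)].

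Sufficient conditions for convergence in $l^\infty(\mathscr F)$ were given by Nolan and Pollard (1988) for $m=2$ and by Arcones and Giné (1993), henceforth AG, for all $m$. With $e(f,g)=\|f-g\|_{L_2(P^m)}$, the theory of canonical classes in AG is developed under the assumption

$$\int_0^\infty(\log N(\mathscr F,e,\varepsilon))^{m/2}\,d\varepsilon<\infty,\tag{1.2}$$

where $N$ denotes covering numbers.

For $m=1$ one also knows what is necessary. Sudakov's inequality restricts the entropy, and Talagrand (1987) proved that a majorizing measure must exist. Giné and Zinn (1984, 1986) used Sudakov's inequality to replace (1.2), for uniformly bounded classes, by sample continuity of the limit. For $m=2$, Talagrand (1992) bounded $\varepsilon(\log N)^{1/4}$ by the expected supremum of the chaos [see also Talagrand (2021), Proposition 15.1.15]. His bound is an ingredient in the operator norm minoration of Bednorz, Martynek and Meller (2026), also for $m=2$. For general $m$, the necessary condition recorded in AG is total boundedness of $(\mathscr F,e)$. We know of no sharp quantitative form of it for $m\ge3$, and of no majorizing measure form for $m=2$.

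Our main result, Theorem 3.1, is that every Gaussian chaos process $\{Y_t:t\in T\}$ of order $m$ satisfies

$$\gamma_{2m}(T,d)\le C(m)\,E\sup_{s,t\in T}|Y_s-Y_t|,\qquad d(s,t)=\|Y_s-Y_t\|_2.\tag{1.3}$$

For a given process this is only a lower bound; the classical upper bound involves $\gamma_{2/m}$. It is, however, exact as a statement about metric spaces: for every $(T,d)$, $\gamma_{2m}(T,d)$ is equivalent to the smallest expected oscillation of a chaos process of order $m$ whose distance dominates $d$ (Theorem 3.4).

Section 2 collects the tools. One of them, a comparison between maxima of bounded canonical U-statistics and maxima of their limits, appears to be new. Section 3 contains (1.3) and its converse. In Section 4 we characterize the metric spaces that can be mapped without contraction into a class satisfying the CLT. We then give necessary and sufficient conditions for the CLT for uniformly bounded classes, without assuming (1.2). Section 5 has two examples. The first shows that the scale in our criterion is optimal. The second concerns Proposition 5.3 of AG, which for $m=2$ makes the CLT for bounded classes satisfying (1.2) equivalent to its moment and randomized versions. Its authors expected it to hold for all $m$. It fails for every $m\ge3$.

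The idea of the proof of (1.3) is as follows. When all arguments but one are frozen, a decoupled chaos is a Gaussian process, which can be described to accuracy about $r^{-1/2}$ with $r$ bits. We do this on each of the $r^{m-1}$ lines of a random grid, and show that the resulting $r^m$ bits locate the index in $L_2$.

Several ingredients have precedents. Replacing one coordinate at a time is the device behind Theorem 3.1 of AG. It is also used for product measures by Livni and Mansour (2019), and Holzman, Moran and Shlimovich (2026) discretize classes of sets on random grids. Gaussian compression of matrices appears in Bednorz, Martynek and Meller (2026). Averaging over random distances is familiar in majorizing measure theory [Talagrand (2021), Chapter 3].

Throughout, $C$ and $c$ are positive constants depending only on $m$. We write $\|\phi\|_{\mathscr F}=\sup_{f\in\mathscr F}|\phi(f)|$ and

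$$\mathscr F'(\delta)=\{f-g:f,g\in\mathscr F,\ e(f,g)\le\delta\}.$$

The integrals $K(f)$ are taken with respect to an isonormal process $W$ on $L_2(P)$, so that $\|K(f)\|_2=\sqrt{m!}\,\|f\|_2$. A *chaos process of order $m$* is a family of variables in the $m$th Wiener chaos. Its expected supremum is understood as the supremum of the expected maxima over finite subfamilies.

We call $K$ *sample continuous* on $\mathscr F$ if it has a version with bounded, uniformly $e$-continuous paths. The class *satisfies the CLT* if, in addition, $Z_n$ converges in law to $K$ in $l^\infty(\mathscr F)$. By the criterion in Section 1 of AG, this happens if and only if $(\mathscr F,e)$ is totally bounded and

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr{}^*\{\|Z_n\|_{\mathscr F'(\delta)}>\varepsilon\}=0\quad\text{for all }\varepsilon>0.\tag{1.4}$$

Finally, $u_1\odot\cdots\odot u_m$ is the average of $u_1\otimes\cdots\otimes u_m$ over all permutations of the arguments. If the $u_l$ are centered and have disjoint supports, this kernel is canonical and

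$$Z_n(u_1\odot\cdots\odot u_m)=\prod_{l=1}^m\Big(n^{-1/2}\sum_{i=1}^nu_l(X_i)\Big),\qquad K(u_1\odot\cdots\odot u_m)=\prod_{l=1}^mW(u_l).\tag{1.5}$$

## 2. Preliminaries.

A sequence $(T_k)_{k\ge0}$ of nonempty subsets of a pseudometric space $(T,d)$ is *admissible* if $\#T_0=1$ and $\#T_k\le2^{2^k}$. We use the majorizing measure functionals in the form

$$\gamma_\alpha(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/\alpha}d(t,T_k),$$

the infimum being over admissible sequences. The corresponding continuity condition is the existence of an admissible sequence with

$$\lim_{j\to\infty}\sup_{t\in T}\sum_{k\ge j}2^{k/\alpha}d(t,T_k)=0.\tag{2.1}$$

Keeping a single term of the series gives

$$\varepsilon^\alpha\log N(T,d,\varepsilon)\le2\gamma_\alpha(T,d)^\alpha.\tag{2.2}$$

For the same reason, under (2.1) the left side of (2.2) tends to $0$ with $\varepsilon$.

**PROPOSITION 2.1** [Talagrand (1987); see Talagrand (2021), Chapter 2]. *If $\{G_t:t\in T\}$ is a centered Gaussian process on a finite set and $d(s,t)=\|G_s-G_t\|_2$, then $\gamma_2(T,d)$ is at most a universal constant times $E\max_{s,t}|G_s-G_t|$.*

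**PROPOSITION 2.2** [Bonami (1970), Nelson (1973), Borell (1979); see de la Peña and Giné (1999), Chapter 3]. (a) *A multilinear polynomial $Y$ of degree $j$ in independent Rademacher or standard normal variables satisfies $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$ for $p\ge2$.*

(b) *A countable chaos process with a.s. bounded paths has an integrable supremum.*

A tensor $t\in(\mathbb R^D)^{\otimes m}$ is identified with the multilinear form $t(x_1,\dots,x_m)$, and $|t|$ is its Euclidean norm. Let $g,g_1,\dots,g_m$ be independent standard normal vectors in $\mathbb R^D$. For symmetric $t$, let $Y_t(g)$ be the polynomial in the $m$th chaos whose part of degree $m$ is $t(g,\dots,g)$. Then $\|Y_t\|_2=\sqrt{m!}\,|t|$. The next two facts are standard.

**LEMMA 2.3.** (a) *For every tensor $t$, $|t|\le(\pi/2)^{m/2}E|t(g_1,\dots,g_m)|$.*

(b) *For a finite set $T$ of symmetric tensors, $E\max_{t\in T}|t(g_1,\dots,g_m)|\le E\max_{t\in T}|Y_t(g)|$.*

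PROOF. By Jensen's inequality, $E(\sum_i\langle v_i,g\rangle^2)^{1/2}\ge(2/\pi)^{1/2}(\sum_i|v_i|^2)^{1/2}$. Applying this to each argument in turn gives (a). For independent signs $\varepsilon_l$, polarization gives

$$t(g_1,\dots,g_m)=\frac{m^{m/2}}{m!}E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_m\,Y_t\Big(m^{-1/2}\sum_l\varepsilon_lg_l\Big)\Big].$$

The argument of $Y_t$ is standard normal and $m^{m/2}\le m!$, which proves (b). □

The Bernstein inequality of AG [Proposition 2.3(c)] leads to bounds for maxima in terms of the largest variance. We need a bound whose leading term is the maximum of the limit itself. For $m=2$, distributional approximations of such maxima by Gaussian chaos are given by Cai and Hu (2026).

**PROPOSITION 2.4.** *Let $f_1,\dots,f_N$ be canonical kernels of order $m$ with $|f_j|\le B$. Let $n\ge m$ and $p=2+\log(Nn)$. Then*

$$E\max_j|Z_n(f_j)|\le C\,E\max_j|K(f_j)|+CB\,p^{(m+1)/2}n^{-1/2}.\tag{2.3}$$

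PROOF. Conditioning each variable on a finite subalgebra of $\mathscr S$ preserves the hypotheses, and the $f_j$ are $L_2$ limits of such conditional expectations. Both $Z_n$ and $K$ are $L_2$-continuous. So we may take $S$ finite and $W(\phi)=\sum_xP\{x\}^{1/2}g_x\phi(x)$, with $g_x$ independent standard normal.

Let $\nu=n^{-1/2}\sum_{i\le n}\varepsilon_i\delta_{X_i}$, with independent Rademacher signs, and let $\nu^1,\dots,\nu^m$ be independent copies of $\nu$. We first decouple, in the usual way. Assign the indices $1,\dots,n$ independently and uniformly to $m$ classes $J_1,\dots,J_m$. The sum over $I_m^n$ is $m^m$ times the average, over assignments, of the sum over $J_1\times\cdots\times J_m$. In the latter sum the $m$ arguments may be drawn from $m$ independent samples. Since the kernels are canonical, it is then a conditional expectation of the sum over $\{1,\dots,n\}^m$. Symmetrizing in each sample, we obtain

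$$E\max_j|Z_n(f_j)|\le(2m)^mE\max_j|(\nu^1\otimes\cdots\otimes\nu^m)(f_j)|.\tag{2.4}$$

Next we show that, for any functions $\phi_1,\dots,\phi_N$ on $S$, with $\Phi=\max_j|\phi_j|$,

$$E\max_j|\nu(\phi_j)|\le C\,E\max_j|W(\phi_j)|+Cp\,n^{-1/2}\|\Phi\|_{L_p(P)}.\tag{2.5}$$

Let $b=\exp(1)\|\Phi\|_{L_p(P)}$ and $\psi_j=\phi_j1_{\{\Phi\le b\}}$. Then

$$E\max_j|\nu(\phi_j-\psi_j)|\le n^{1/2}\int_{\Phi>b}\Phi\,dP\le n^{1/2}b\exp(-p)\le bn^{-1/2}.$$

Take an optimal admissible sequence for $\gamma_2$ of $T=\{0,\psi_1,\dots,\psi_N\}\subset L_2(P)$. We may assume $T_{k^*}=T$ for some $k^*$ with $2^{k^*}\le Cp$. By Bernstein's inequality and a union bound, for $u\ge1$ the following holds with probability at least $1-C\exp(-u)$: for all $1\le k\le k^*$, $\psi\in T_k$ and $\psi'\in T_{k-1}$,

$$|\nu(\psi-\psi')|\le Cu\big(2^{k/2}\|\psi-\psi'\|_2+2^kbn^{-1/2}\big).$$

Summing along the chains of nearest points of $\psi_j$ and of $0$ gives

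$$E\max_j|\nu(\psi_j)|\le C\gamma_2(T,\|\cdot\|_2)+Cpbn^{-1/2}.$$

By Proposition 2.1 and Jensen's inequality, $\gamma_2(T,\|\cdot\|_2)\le CE\max_j|W(\psi_j)|\le CE\max_j|W(\phi_j)|$. This proves (2.5).

Now let $W^1,\dots,W^m$ be copies of $W$, independent of each other and of the $\nu^l$, and put

$$V_l=W^1\otimes\cdots\otimes W^l\otimes\nu^{l+1}\otimes\cdots\otimes\nu^m.$$

Fix $1\le l\le m$, and let $\phi_j(x)$ be obtained by integrating all variables of $f_j$ except the $l$th against the corresponding factors of $V_l$. Given the sample points, $\phi_j(x)$ is a multilinear form of degree $m-1$ in normal and Rademacher variables, with second moment at most $B^2$. Proposition 2.2(a) gives

$$E\|\Phi\|_{L_p(P)}\le N^{1/p}p^{(m-1)/2}B\le CBp^{(m-1)/2}.$$

Applying (2.5) conditionally on these $m-1$ factors, we get

$$E\max_j|V_{l-1}(f_j)|\le CE\max_j|V_l(f_j)|+CBp^{(m+1)/2}n^{-1/2}.$$

Lemma 2.3(b) gives $E\max_j|V_m(f_j)|\le E\max_j|K(f_j)|$. Together with (2.4), these inequalities yield (2.3). □

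## 3. Majorizing measures for Gaussian chaos.

**(a) The lower bound.**

**THEOREM 3.1.** *Let $\{Y_t:t\in T\}$ be a chaos process of order $m$ and let $d(s,t)=\|Y_s-Y_t\|_2$. Then*

$$\gamma_{2m}(T,d)\le C\,E\sup_{s,t\in T}|Y_s-Y_t|.$$

*In particular, the same bound holds for $\sup_{\varepsilon>0}\varepsilon(\log N(T,d,\varepsilon))^{1/(2m)}$.*

PROOF. The last assertion follows from the first by (2.2).

*Step 1. Reduction to finitely many tensors.* Suppose every finite subset of $T$ has $\gamma_{2m}\le A$, where $0<A<\infty$. By (2.2), $T$ is totally bounded, so its completion is compact. Take increasing finite subsets with dense union, and an optimal admissible sequence for each. By a diagonal argument, these sequences converge along a subsequence to an admissible sequence in the completion. Every partial sum of the resulting series is at most $A$ on a dense set, hence on $T$. Moving the points of the $k$th set by at most $4^{-k}A$, so that they belong to $T$, gives $\gamma_{2m}(T,d)\le CA$.

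So we may assume $T$ finite. By $L_2$ approximation, we may also assume that the $Y_t$ depend on finitely many normal variables. In view of Lemma 2.3(b), it remains to prove that a finite set $T\subset(\mathbb R^D)^{\otimes m}$ satisfies

$$\gamma_{2m}(T,|\cdot|)\le CM,\qquad M=E\max_{s,t\in T}|(s-t)(g_1,\dots,g_m)|.\tag{3.1}$$

*Step 2. Nets for the sections.* Let $\mu$ be the standard normal law on $\mathbb R^D$. For $l\le m$ and $z\in(\mathbb R^D)^{m-1}$, define $t_{l,z}\in\mathbb R^D$ by requiring that $\langle t_{l,z},x\rangle$ be the value of $t$ with $x$ in the $l$th place and $z$ in the others. Put

$$M_l(z)=E\max_{s,t\in T}|\langle(s-t)_{l,z},g\rangle|,\qquad\text{so that}\quad\int M_l\,d\mu^{m-1}=M.$$

Apply Proposition 2.1 to the Gaussian process $\langle t_{l,z},g\rangle$. It provides maps $\pi_k^{l,z}:T\to T$, each taking at most $2^{2^k}$ values, such that the errors $\Delta_k^{l,z}(t)=(t-\pi_k^{l,z}t)_{l,z}$ satisfy

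$$\sum_{k\ge0}2^{k/2}|\Delta_k^{l,z}(t)|\le CM_l(z),\qquad t\in T.$$

We may take $\pi_k^{l,z}$ to be the identity once $k\ge1$ and $2^{2^k}\ge\#T$. Only finitely many sequences of maps then arise, so they can be chosen measurably in $z$. Define

$$\delta_k(t)=M\exp(-2^k)+\sum_{l=1}^m\int|\Delta_k^{l,z}(t)|\,d\mu^{m-1}(z).$$

Then

$$\sup_{t\in T}\sum_{k\ge0}2^{k/2}\delta_k(t)\le CM.\tag{3.2}$$

*Step 3. A random grid.* Fix $k$, omit it from the notation for $\pi$ and $\Delta$, and let $r=2^{k+5}$. Let $\mu_1,\dots,\mu_{m-1}$ be the empirical measures of $m-1$ independent samples of size $r$ from $\mu$. For a measure $\lambda$ on $\mathbb R^D$, write $\|v\|_\lambda=\int|\langle v,x\rangle|\,d\lambda(x)$. For a tensor $t$ and $0\le l\le m-1$, put

$$\|t\|_{(l)}=\int|t(x_1,\dots,x_m)|\,d(\mu_1\times\cdots\times\mu_l\times\mu^{m-l}).$$

Fix $1\le l\le m-1$. We have $\|v\|_\mu=(2/\pi)^{1/2}|v|$, and $\|v\|_{\mu_l}$ is an $r^{-1/2}|v|$-Lipschitz function of the $l$th sample. Gaussian concentration therefore gives

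$$\Pr\{\|v\|_{\mu_l}<\tfrac12\|v\|_\mu\}\le\exp(-r/(4\pi)).$$

Let $\Omega_{l,z}$ be the event that $\|v\|_{\mu_l}<\frac12\|v\|_\mu$ for some $v=(\pi^{l,z}s-\pi^{l,z}t)_{l,z}$ with $s,t\in T$. For each fixed $z$,

$$\Pr(\Omega_{l,z})\le2^{2^{k+1}}\exp(-2^{k+3}/\pi)\le\exp(-2^k).$$

Set

$$\eta_l(t,z)=\|\Delta^{l,z}(t)\|_\mu+2\|\Delta^{l,z}(t)\|_{\mu_l}+M_l(z)1_{\Omega_{l,z}}.$$

For all $s,t\in T$,

$$\|(s-t)_{l,z}\|_\mu\le2\|(s-t)_{l,z}\|_{\mu_l}+\eta_l(s,z)+\eta_l(t,z).$$

Outside $\Omega_{l,z}$, this follows by passing to $\pi^{l,z}s$ and $\pi^{l,z}t$ and back with the triangle inequality. On $\Omega_{l,z}$ it holds because the left side never exceeds $M_l(z)$.

Integrate in $z$ with respect to $\mu_1\times\cdots\times\mu_{l-1}\times\mu^{m-l}$, and let $\eta_l(t)$ be the integral of $\eta_l(t,z)$. We obtain

$$\|s-t\|_{(l-1)}\le2\|s-t\|_{(l)}+\eta_l(s)+\eta_l(t),\qquad s,t\in T.\tag{3.3}$$

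The empirical measures are independent and have mean $\mu$. Hence $E\eta_l(t)\le3\delta_k(t)$.

For the last coordinate, let $z$ run through the $r^{m-1}$ points of the grid carrying $\mu_1\times\cdots\times\mu_{m-1}$. Call the list $(\pi^{m,z}t)_z$ the *code* of $t$. The number of codes is at most

$$J=2^{2^kr^{m-1}}.$$

Let $\eta_m(t)$ be the average of $|\Delta^{m,z}(t)|$ over the grid, so that $E\eta_m(t)\le\delta_k(t)$. If $s$ and $t$ have the same code, then $\|s-t\|_{(m-1)}\le\eta_m(s)+\eta_m(t)$. Combining this with (3.3) and Lemma 2.3(a), we find that any two points with the same code satisfy

$$|s-t|\le\rho(s)+\rho(t),\qquad\text{where}\quad\rho(t)=(\pi/2)^{m/2}\sum_{l=1}^m2^{l-1}\eta_l(t).\tag{3.4}$$

Moreover $\bar\rho(t):=E\rho(t)\le C\delta_k(t)$.

*Step 4. Deterministic nets.* For each code that occurs, choose a point with that code at which $\rho$ is smallest. The chosen points form a random set $R$ with $\#R\le J$. By (3.4), every $t\in T$ is within $2\rho(t)$ of $R$. By Markov's inequality, the closed ball $B_t\subset T$ with center $t$ and radius $4\bar\rho(t)$ meets $R$ with probability at least $1/2$.

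Run through $T$ in increasing order of $\bar\rho$, and retain $t$ whenever $B_t$ is disjoint from the balls of all points already retained. Call the resulting set $T_k'$. Its balls are disjoint, so $\#T_k'/2\le E\#R\le J$. Thus

$$\#T_k'\le2J\le2^{2^{m(k+5)}}.$$

Every $B_t$ meets a retained ball of no larger radius. Hence

$$\operatorname{dist}(t,T_k')\le8\bar\rho(t)\le C\delta_k(t),\qquad t\in T.$$

Finally, let $T_j=T_k'$ for $m(k+5)\le j<m(k+6)$, and let $T_j$ be a single point for $j<5m$. This sequence is admissible. The diameter of $T$ is at most $CM$ by Lemma 2.3(a). Therefore

$$\sum_{j\ge0}2^{j/(2m)}\operatorname{dist}(t,T_j)\le CM+C\sum_{k\ge0}2^{k/2}\delta_k(t),$$

and (3.2) gives (3.1). □

**(b) The converse.** The extremal examples are built from multilinear forms with random signs, as in the Kahane–Salem–Zygmund inequality [Kahane (1985), Chapter 6]. We construct them directly as U-processes.

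**LEMMA 3.2.** *For each integer $r\ge1$ there are a finite probability space and a set $\mathscr H_r$ of at least $\frac12\exp(r^m/8)$ canonical kernels of order $m$ on it, such that*

$$\|h\|_2=1,\qquad\|h\|_\infty\le C,\qquad\langle h,h'\rangle\le\tfrac12\quad\text{for }h\ne h'\text{ in }\mathscr H_r.$$

*Moreover, for each $n\ge m$ there is a random variable $\zeta\ge0$ with*

$$\|Z_n\|_{\mathscr H_r}\le Cr^{1/2}(1+\zeta),\qquad E\zeta\le C/r.\tag{3.5}$$

PROOF. Let $\sigma\in(\mathbb R^r)^{\otimes m}$ have independent Rademacher entries. For unit vectors $y_l$, the variable $\sigma(y_1,\dots,y_m)$ is sub-Gaussian with variance $1$. The unit sphere has a $1/(2m)$-net of at most $(1+4m)^r$ points, and the maximum over $m$-tuples from this net is at least half the supremum. So at least half of all sign tensors satisfy

$$|\sigma(y_1,\dots,y_m)|\le Cr^{1/2}|y_1|\cdots|y_m|\quad\text{for all }y_1,\dots,y_m.\tag{3.6}$$

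Among these choose a maximal family with pairwise inner products at most $r^m/2$. By Hoeffding's inequality, each member excludes at most a fraction $\exp(-r^m/8)$ of all sign tensors. The family thus has at least $\frac12\exp(r^m/8)$ members.

Give $\{1,\dots,m\}\times\{1,\dots,r\}\times\{-1,1\}$ the uniform law. Let $\phi_{l,a}$ equal $\pm(mr)^{1/2}$ at $(l,a,\pm1)$ and $0$ elsewhere. For $\sigma$ in the family, put

$$h_\sigma=\sqrt{m!}\;r^{-m/2}\sum_{a_1,\dots,a_m}\sigma_{a_1\dots a_m}\,\phi_{1,a_1}\odot\cdots\odot\phi_{m,a_m}.$$

The products in this sum have disjoint supports and squared norm $1/m!$. Hence $\|h_\sigma\|_\infty\le C$ and $\langle h_\sigma,h_{\sigma'}\rangle=r^{-m}\langle\sigma,\sigma'\rangle$.

Let $y_l=(n^{-1/2}\sum_i\phi_{l,a}(X_i))_{a\le r}$ and $\xi=(mr)^{-1}\sum_l|y_l|^2$. By (1.5), (3.6) and the arithmetic-geometric mean inequality, $|Z_n(h_\sigma)|\le Cr^{1/2}\xi^{m/2}$. Writing $X_i=(l_i,a_i,\varepsilon_i)$, we have

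$$\xi-1=\frac2n\sum_{i<j}\varepsilon_i\varepsilon_j1_{\{(l_i,a_i)=(l_j,a_j)\}}.$$

Given the pairs $(l_i,a_i)$, this is a Rademacher chaos with variance $v\le2$, and $Ev\le2/r$. Proposition 2.2(a) gives $E|\xi-1|^{m+1}\le CEv\le C/r$. So (3.5) holds with $\zeta=|\xi-1|^{m+1}$. □

**PROPOSITION 3.3.** *Let $(T_k)$ be admissible in $(T,d)$ and put $\beta_j=\sup_t\sum_{k\ge j}2^{k/(2m)}d(t,T_k)$. Assume $\beta_0<\infty$. On a countable product of finite probability spaces there are canonical kernels $f_t=\sum_{k\ge1}f_{t,k}$, $t\in T$, with $f_{t,k}$ canonical and depending only on the $k$th coordinates, such that $e(f_s,f_t)\ge d(s,t)$ and*

$$\sup_t\Big\|\sum_{k>j}f_{t,k}\Big\|_\infty\le C\beta_j,\qquad E^*\sup_t\Big|Z_n\Big(\sum_{k>j}f_{t,k}\Big)\Big|\le C\beta_j\tag{3.7}$$

*for all $j\ge0$ and $n\ge m$.*

PROOF. Let $r_k=\lceil2^{(k+4)/m}\rceil$, and take the space of Lemma 3.2 with $r=r_k$ as the $k$th factor. Since $\#\mathscr H_{r_k}\ge2^{2^k}$, we can attach distinct kernels $h_{k,u}\in\mathscr H_{r_k}$ to the points $u\in T_k$. Let $\tau_k(t)$ be a point of $T_k$ nearest to $t$, and define

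$$f_{t,k}=4\,d(t,T_{k-1})\,h_{k,\tau_k(t)}.$$

The first bound in (3.7) is immediate. By (3.5), the supremum in the second is at most $C\beta_j(1+\sum_k\zeta_k)$, and $\sum_kE\zeta_k\le C\sum_k1/r_k\le C$.

Suppose $d(s,t)>0$. Let $k$ be the first index for which both $d(s,T_k)$ and $d(t,T_k)$ are smaller than $d(s,t)/2$. It exists because $\beta_0<\infty$, and $k\ge1$ because $\#T_0=1$. Then $\tau_k(s)\ne\tau_k(t)$, while one of $d(s,T_{k-1})$ and $d(t,T_{k-1})$ is at least $d(s,t)/2$. For $w,w'\ge0$ and distinct $h,h'\in\mathscr H_r$,

$$\|wh-w'h'\|_2^2\ge w^2+w'^2-ww'\ge\tfrac34\max(w,w')^2.$$

Terms with different $k$ are orthogonal, so $e(f_s,f_t)\ge\|f_{s,k}-f_{t,k}\|_2\ge d(s,t)$. □

**THEOREM 3.4.** *For every pseudometric space $(T,d)$,*

$$c\,\gamma_{2m}(T,d)\le\inf E\sup_{s,t\in T}|Y_s-Y_t|\le C\gamma_{2m}(T,d),$$

*where the infimum is over the chaos processes of order $m$ with $\|Y_s-Y_t\|_2\ge d(s,t)$ for all $s,t$.*

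PROOF. The first inequality follows from Theorem 3.1. For the second, take $Y_t=K(f_t)$ with $f_t$ as in Proposition 3.3. Finite dimensional convergence, Fatou's lemma and (3.7) give $E\sup_t|Y_t|\le C\beta_0$. □

## 4. The central limit theorem for canonical U-processes.

**(a) The geometry of classes that satisfy the CLT.** Put $\omega(\eta)=E\|K\|_{\mathscr F'(\eta)}$.

**LEMMA 4.1.** *If $K$ is sample continuous on a class $\mathscr F$ of canonical kernels of order $m$, then $\omega(\eta)\to0$ as $\eta\to0$, and $(\mathscr F,e)$ satisfies (2.1) with $\alpha=2m$. In particular,*

$$\lim_{\varepsilon\to0}\varepsilon^{2m}\log N(\mathscr F,e,\varepsilon)=0.\tag{4.1}$$

PROOF. By Proposition 2.2(b), $K$ has an integrable supremum on each countable subclass. Hence $E\|K\|_{\mathscr F}<\infty$, and $(\mathscr F,e)$ is totally bounded by Theorem 3.1. Path continuity and dominated convergence on a countable dense subclass give $\omega(\eta)\to0$.

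For each $j\ge1$, partition $\mathscr F$ into finitely many sets $A$ of diameter at most $\eta_j$, where $\omega(\eta_j)\le2^{-j}$. By Theorem 3.1, each $A$ has an admissible sequence $(A_k)$ with

$$\sup_{f\in A}\sum_k2^{k/(2m)}e(f,A_k)\le C2^{-j}.$$

Choose $k_1<k_2<\cdots$ so that the $j$th partition has at most $2^{2^{k_j}}$ members. For $k_j<k\le k_{j+1}$, let $T_k$ be the union of the sets $A_{k-1}$ over the $j$th partition. For $k\le k_1$, let $T_k$ be a single point. This sequence is admissible, and

$$\sup_f\sum_{k>k_j}2^{k/(2m)}e(f,T_k)\le C\sum_{i\ge j}2^{-i}.\qquad\square$$

**THEOREM 4.2.** *For a pseudometric space $(T,d)$, the following are equivalent:*

(a) *$(T,d)$ satisfies (2.1) with $\alpha=2m$.*

(b) *For some $P$ there is a uniformly bounded class $\{f_t:t\in T\}$ of canonical kernels of order $m$ that satisfies the CLT and has $e(f_s,f_t)\ge d(s,t)$.*

(c) *For some $P$ there is a class $\{f_t:t\in T\}$ of canonical kernels of order $m$ on which $K$ is sample continuous and $e(f_s,f_t)\ge d(s,t)$.*

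PROOF. Clearly (b) implies (c). Lemma 4.1 shows that (c) implies (a), by taking preimages of the nets.

Assume (a). Then $T$ is bounded, so $\beta_0<\infty$, and $\beta_j\to0$. Let $\mathscr F=\{f_t\}$ be given by Proposition 3.3. It is uniformly bounded by (3.7). The partial sum $\sum_{k\le j}f_{t,k}$ is the orthogonal projection of $f_t$ on the finite dimensional space $E_j$ of canonical kernels depending on the first $j$ coordinates. Together with (3.7), this shows that $\mathscr F$ is totally bounded. Expanding in an orthonormal basis of $E_j$, and using $EZ_n(f)^2\le m!\|f\|_2^2$, we get

$$E^*\|Z_n\|_{\mathscr F'(\delta)}\le\delta\,(m!\dim E_j)^{1/2}+C\beta_j.$$

Hence (1.4) holds. □

Every space whose entropy is of order $\varepsilon^{-\beta}$ with $\beta<2m$ satisfies (a). So the exponent in (4.1) cannot be lowered, even for uniformly bounded classes satisfying the CLT.

**(b) Uniformly bounded classes.** We can now replace (1.2) by a condition that is necessary. For $m=1$ the following is the criterion of Giné and Zinn [(1986), Theorem 2.1.1], with radius $n^{-1/4}$.

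**THEOREM 4.3.** *Let $\mathscr F$ be a uniformly bounded class of canonical kernels of order $m$, and let $\rho_n=n^{-1/(2m(m+1))}$. Then $\mathscr F$ satisfies the CLT if and only if*

(i) *$K$ is sample continuous on $\mathscr F$, and*

(ii) *for all $\varepsilon>0$,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr{}^*\{\|Z_n\|_{\mathscr F'(\delta\rho_n)}>\varepsilon\}=0.$$

*If $\varepsilon^\alpha\log N(\mathscr F,e,\varepsilon)\to0$ as $\varepsilon\to0$ for some $0<\alpha<2m$, the same equivalence holds with $\rho_n=n^{-1/(\alpha(m+1))}$.*

PROOF. Necessity follows from the definition of the CLT and (1.4).

Assume (i) and (ii), and fix $\delta>0$. By (4.1), or by the additional hypothesis, $\mathscr F$ has $\delta\rho_n$-nets $\mathscr N_n\subset\mathscr F$ with

$$\log\#\mathscr N_n=o(n^{1/(m+1)}).$$

Fix $\eta>0$. For $n$ large enough that $2\delta\rho_n\le\eta$,

$$\|Z_n\|_{\mathscr F'(\eta)}\le2\|Z_n\|_{\mathscr F'(\delta\rho_n)}+\|Z_n\|_{\mathscr N_n'(2\eta)}.$$

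Apply Proposition 2.4 to the finite class $\mathscr N_n'(2\eta)$. Here $p=o(n^{1/(m+1)})$, so

$$\limsup_nE\|Z_n\|_{\mathscr N_n'(2\eta)}\le C\omega(2\eta).$$

Consequently,

$$\limsup_n\Pr{}^*\{\|Z_n\|_{\mathscr F'(\eta)}>3\varepsilon\}\le\limsup_n\Pr{}^*\{\|Z_n\|_{\mathscr F'(\delta\rho_n)}>\varepsilon\}+C\omega(2\eta)/\varepsilon.$$

Let $\delta\to0$ and then $\eta\to0$. By (ii) and Lemma 4.1, (1.4) holds. Total boundedness follows from (4.1). □

Condition (1.2) implies both (i) and the additional hypothesis with $\alpha=2/m$. The radius is then $n^{-m/(2(m+1))}$, and Theorem 5.1 of AG is recovered.

## 5. Examples.

**(a) The radius in Theorem 4.3.** Without an additional entropy condition, $\rho_n$ cannot be replaced by any sequence of smaller order.

**PROPOSITION 5.1.** *Let $0<\delta_n=o(n^{-1/(2m(m+1))})$. For some $P$ there is a countable, uniformly bounded class $\mathscr F$ of canonical kernels of order $m$ such that $K$ is sample continuous on $\mathscr F$ and $E\|Z_n\|_{\mathscr F'(\delta_n)}\to0$, but the CLT fails.*

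PROOF. We first construct a finite class whose U-process is much larger than its limit at one sample size. Fix integers $L\ge2$ and $q\ge m$, and put $\bar n=q^{m+1}$. Give $[0,1]\times\{-1,1\}$ the uniform law, and let $\chi$ denote the second coordinate. Choose pairwise disjoint sets, all depending only on the first coordinate:

- $A_{a,i}$, for $a\le q$ and $i\le L$, each of probability $1/(L\bar n)$;
- $B_{l,a}$, for $2\le l\le m$ and $a\le q$, each of probability $1/(mq)$.

Let $\mathscr B$ consist of all kernels $u_1\odot\cdots\odot u_m$ with

$$u_1=\chi\sum_{a\le q}\pm1_{A_{a,i(a)}},\qquad u_l=\chi\sum_{a\le q}\pm1_{B_{l,a}}\quad(l\ge2),$$

for arbitrary signs and indices $i(a)$. There are at most $(2^mL)^q$ of them. Each is bounded by $1$ and has $L_2$ norm at most $L^{-1/2}$.

Write $\Sigma(A)=\sum_{j\le n}(\chi1_A)(X_j)$. By (1.5),

$$\|Z_n\|_{\mathscr B}=n^{-m/2}R_1\cdots R_m,\qquad R_1=\sum_a\max_i|\Sigma(A_{a,i})|,\quad R_l=\sum_a|\Sigma(B_{l,a})|\quad(l\ge2).$$

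Given the first coordinates of the sample, the $R_l$ are independent, and those with $l\ge2$ have conditional mean at most $(qn)^{1/2}$. Also $R_1$ is at most the number of observations in $\bigcup A_{a,i}$, which has mean $qn/\bar n$. For $K$ there is the same product formula with independent factors. The first has mean at most $q(2\log(2L)/(L\bar n))^{1/2}$, and the others have mean at most $q^{1/2}$. Therefore

$$E\|Z_n\|_{\mathscr B}\le(n/\bar n)^{1/2},\qquad E\|K\|_{\mathscr B}\le(2\log(2L)/L)^{1/2}.\tag{5.1}$$

Now take $n=\bar n$. Then $R_1$ is at least the number of $a$ for which $\bigcup_iA_{a,i}$ contains exactly one observation. This number has mean at least $q/3$ and, by the Efron–Stein inequality, variance at most $4q$. For $l\ge2$, comparison of second and fourth moments gives $ER_l\ge\frac12(q\bar n/m)^{1/2}$, while the Efron–Stein inequality gives $\operatorname{Var}R_l\le2\bar n$. By Chebyshev's inequality,

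$$\Pr\{\|Z_{\bar n}\|_{\mathscr B}\ge c\}\to1\quad\text{as }q\to\infty,\text{ uniformly in }L.\tag{5.2}$$

We next use Lemma 3.2 to push the members of such classes apart. For $k\ge1$, choose $L_k$ with $2\log(2L_k)/L_k\le4^{-k}$. Given $q_k$, put

$$\bar n_k=q_k^{m+1},\qquad r_k=\big\lceil(16q_k\log(2^mL_k))^{1/m}\big\rceil,\qquad\lambda_k=2^{-k}r_k^{-1/2}.$$

For fixed $k$, $\lambda_k$ is of the order of $\bar n_k^{-1/(2m(m+1))}$ as $q_k\to\infty$. So we can take $q_k\ge k+m$ large enough that

$$\delta_n<\lambda_k\quad\text{for all }n\ge4^{-k}\bar n_k.\tag{5.3}$$

Place the corresponding classes $\mathscr B_k$ and $\mathscr H_{r_k}$, $k\ge1$, on separate factors of a product space. Choose injections $b\mapsto h_b$ from $\mathscr B_k$ into $\mathscr H_{r_k}$, and set

$$\mathscr F_k=\{b+\lambda_kh_b:b\in\mathscr B_k\},\qquad\mathscr F=\{0\}\cup\bigcup_k\mathscr F_k.$$

By (3.5), (5.1) and Fatou's lemma, $E\|K\|_{\mathscr F_k}\le C2^{-k}$. The classes $\mathscr F_k$ are finite and shrink to $0$ in $L_2$, so $K$ is sample continuous on $\mathscr F$.

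Each member of $\mathscr F_k$ is at distance at least $\lambda_k$ from every other member of $\mathscr F$. By (5.3), a nonzero element of $\mathscr F'(\delta_n)$ can therefore involve $\mathscr F_k$ only if $n<4^{-k}\bar n_k$. For such $k$, (3.5) and (5.1) give $E\|Z_n\|_{\mathscr F_k}\le C2^{-k}$. The smallest such $k$ tends to infinity with $n$. Hence $E\|Z_n\|_{\mathscr F'(\delta_n)}\to0$.

On the other hand, (3.5) and (5.2) give $\Pr\{\|Z_{\bar n_k}\|_{\mathscr F_k}\ge c/2\}\to1$. This contradicts (1.4). □

**(b) Moments and randomization.** Let $Z_n^\varepsilon$ be obtained from (1.1) by multiplying each term by $\varepsilon_{i_1}\cdots\varepsilon_{i_m}$, where the $\varepsilon_i$ are Rademacher variables independent of the sample.

**PROPOSITION 5.2.** *Let $m\ge3$. For some $P$ there are uniformly bounded, image admissible Suslin classes $\mathscr F$ and $\mathscr G$ of canonical kernels of order $m$, each containing $0$ and of $e$-diameter zero, such that:*

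(a) *$\|Z_n\|_{\mathscr F}\to0$ in probability, but $\limsup_nE\|Z_n\|_{\mathscr F}^p=\infty$ for every $p>2/m$.*

(b) *$\|Z_n^\varepsilon\|_{\mathscr G}\to0$ in probability, but $\|Z_n\|_{\mathscr G}$ is not bounded in probability.*

Both classes satisfy (1.2). Thus, for $m\ge3$, statement (a) of Proposition 5.3 in AG does not imply statement (c) with $r=1$, and statement (d) does not imply statement (a).

PROOF. Let $P$ be uniform on $[0,m)$ and let $S_l=[l-1,l)$. Put $b_k=(2^k/k^2)^{m/2}$, so that $2^{-k}b_k^p\to\infty$ for every $p>2/m$. Choose increasing integers $n_k$ with

$$n_k\ge k^4b_k^2,\qquad m\exp(-n_k/(8m))\le2^{-k-2}.$$

Let $a_k=b_kn_k^{1-m/2}$. Since $m\ge3$, we have $a_k\le1$. Take an interval $A_k\subset S_1$ of probability $2^{-k}/n_k$, with halves $A_k^+$ and $A_k^-$, and define

$$\phi_k=a_k(1_{A_k^+}-1_{A_k^-}),\qquad\psi_k=a_k(1_{A_k}-mP(A_k)1_{S_1}).$$

Let $\mathscr F_k$ consist of the kernels $\phi_k\odot1_{B_2}\odot\cdots\odot1_{B_m}$, where $B_l\subset S_l$ has at most $n_k$ points. Define $\mathscr G_k$ in the same way with $\psi_k$ in place of $\phi_k$. Let $\mathscr F=\bigcup_k\mathscr F_k$ and $\mathscr G=\bigcup_k\mathscr G_k$. All these kernels are canonical, bounded by $1$ and zero almost everywhere. Listing the points of the $B_l$ gives jointly Borel parametrizations of the two classes.

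Let $N_l$ be the number of observations in $S_l$. The observations are a.s. distinct, so (1.5) gives

$$\|Z_n\|_{\mathscr F_k}=n^{-m/2}\Big|\sum_{i\le n}\phi_k(X_i)\Big|\prod_{l=2}^m\min(n_k,N_l),\tag{5.4}$$

and likewise for $\mathscr G_k$.

(a) The variable $\xi=a_k^{-1}\sum_i\phi_k(X_i)$ is integer valued, with $E\xi^2=2^{-k}n/n_k$. By (5.4), $\|Z_n\|_{\mathscr F_k}\le b_k(n_k/n)^{m/2}|\xi|$. Since $|\xi|^{2/m}\le\xi^2$,

$$E\|Z_n\|_{\mathscr F_k}^{2/m}\le b_k^{2/m}2^{-k}=k^{-2}.\tag{5.5}$$

For fixed $k$, the same bound on $\|Z_n\|_{\mathscr F_k}$ shows that it tends to $0$ in $L_2$ as $n\to\infty$. Summing over $k$ by dominated convergence gives $E\|Z_n\|_{\mathscr F}^{2/m}\to0$.

Take $n=n_k$. Exactly one observation falls in $A_k$ with probability at least $2^{-k-1}$. By Chernoff's bound, all the $N_l$ are at least $n_k/(2m)$ except with probability at most $2^{-k-2}$. When both events occur, (5.4) is at least $cb_k$. Hence $E\|Z_{n_k}\|_{\mathscr F}^p\ge c^pb_k^p2^{-k-2}\to\infty$ for $p>2/m$.

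(b) The product formula (1.5) also holds with the signs inserted. Therefore

$$\|Z_n^\varepsilon\|_{\mathscr G_k}\le b_k\Big(\frac{n_k}n\Big)^{m/2}\Big|\sum_i\varepsilon_i1_{A_k}(X_i)\Big|+\frac{ma_k\min(n,n_k)^{m-1}}{n_k\,n^{m/2}}\Big|\sum_i\varepsilon_i1_{S_1}(X_i)\Big|.$$

The first term is treated exactly as in (5.5). The second has mean at most $mb_kn_k^{-1/2}\le mk^{-2}$, and for fixed $k$ its mean tends to $0$. So $\|Z_n^\varepsilon\|_{\mathscr G}\to0$ in probability.

Take $n=n_k$ again. With probability tending to $1$, no observation falls in $A_k$ and all the $N_l$ are at least $n_k/(2m)$. On this event $|\sum_i\psi_k(X_i)|\ge2^{-k-1}a_k$. By (5.4), $\|Z_{n_k}\|_{\mathscr G}\ge c2^{-k}b_k$, which tends to infinity because $1>2/m$. □
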